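# Deterministic Policies for Constrained Agents: A Direct Proof of NP-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent with limited resources may be required to act deterministically. Dolgov and Durfee showed that it is NP-complete to decide whether a finite transient Markov decision problem has a stationary deterministic policy that attains a given expected total reward within given bounds on expected total costs. Their proof packs many conditions into the digits of large numbers. The shorter proofs known to us start from Knapsack or Subset Sum, whose hardness rests on the same device. We prove the theorem directly from satisfiability, with one state per variable, one resource per clause, no rewards, and costs equal to 0 or 1. Membership in NP is proved as well. As a supplement, we give a short reduction from Independent Set that needs only one resource and polynomially bounded numbers, at the price of stochastic transitions.

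## 1 Introduction

Autonomous agents consume resources as they act, and a policy is useful only if its consumption stays within what the agent can afford. When the limits apply to expected total costs and the agent may randomize, an optimal policy can be found by linear programming. Some agents, however, can store only one action per state. Dolgov and Durfee [4, Theorem 1] named the resulting decision problem DET-CMDP and proved it NP-complete.

One route to this result goes through Hamiltonian circuits. Filar and Krass [7] connected such circuits with Markov decision problems, and Feinberg [6] used them to prove NP-hardness for constrained discounted problems. The reduction in [4] is also of this kind. It splits the starting vertex, introduces a resource for each edge, records visits to vertices in the digits of the total reward, and uses a further resource to fix that total.

A shorter route goes through number problems. Delgrange et al. [3, Lemma 1], building on Chatterjee, Majumdar, and Henzinger [1], reduce from Subset Sum. The simplest proof we know reduces from Knapsack: the agent passes a row of items and takes or skips each one, with values as rewards and weights as costs. McMahan and Zhu [13] use it for anytime constraints and Lu and Yi [12] for chance constraints, and it applies equally to expected total costs. This route still depends on digit arithmetic, which now sits inside the cited proof that Knapsack is hard.

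The contribution of this paper is a proof that needs neither an intermediate problem nor digit arithmetic. A deterministic policy with two actions is already a truth assignment, and a clause is already a resource bound: *not all of my literals may be false*. Writing clauses as linear conditions on binary choices goes back to Karp's treatment of 0–1 integer programming [10]. Křetínský and Meggendorfer [11] also use one dimension per clause, in a reduction for conditional value-at-risk constraints that requires gadgets to enforce deterministic choices. We claim no credit for the encoding or for the theorem. Our observation is that the encoding alone proves the hardness of DET-CMDP.

Section 2 fixes the model. Section 3 contains the whole proof, an example, and a comparison with the Knapsack route. That proof, like the one in [4], lets the number of resources grow with the input. Section 4, which is not needed for the main theorem, treats agents with a single resource.

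## 2 The Model

### 2.1 Constrained Markov Decision Problem

A constrained Markov decision problem (CMDP) is a tuple $\langle \mathcal S,\mathcal A,\mathbf P,\mathbf R,\mathbf C,\mathbf Q,\boldsymbol\alpha\rangle$, where:

- $\mathcal S$ and $\mathcal A$ are finite sets of states and actions.
- $\mathbf P=[p^a_{ij}]$ gives the probability of moving from $i$ to $j$ under action $a$. With the remaining probability $1-\sum_j p^a_{ij}\ge 0$, the agent leaves the system.
- $\mathbf R=[r_{ia}]$ gives the reward for action $a$ in state $i$.
- $\mathbf C=[c^k_{ia}]$ gives the amount of resource $k$ that this action consumes, and $\mathbf Q=[q^k]$ gives the resource bounds.
- $\boldsymbol\alpha$ is the initial distribution, written as a row vector.

All numbers are rational and written in binary.

A *deterministic policy* is a map $\mathbf d:\mathcal S\to\mathcal A$, so it is stationary by definition. It induces the matrix $\widetilde{\mathbf P}=[p^{d_i}_{ij}]$. The probabilities of occupying the states at time $t$ form the vector $\boldsymbol\rho^t=\boldsymbol\alpha\widetilde{\mathbf P}^t$.

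### 2.2 Assumptions

A policy is *transient* if $\boldsymbol\rho^t\to\mathbf 0$. As in [4], we seek solutions among transient policies. Our membership proof tests the guessed policy for transience, and every policy is transient in our hard instances. The results therefore also hold if transience is promised, either of all policies or only of optimal ones.

### 2.3 Policy Value and Feasibility

For a transient policy, the expected numbers of visits $\mathbf x=\sum_{t\ge0}\boldsymbol\rho^t$ are finite and satisfy

$$\mathbf x=\boldsymbol\alpha+\mathbf x\widetilde{\mathbf P}. \tag{1}$$

Its expected total reward and costs are

$$V(\mathbf d)=\sum_i x_i\,r_{id_i},\qquad C^k(\mathbf d)=\sum_i x_i\,c^k_{id_i}. \tag{2}$$

The policy is *feasible* if $C^k(\mathbf d)\le q^k$ for every $k$.

## 3 Deterministic Policies for Constrained Agents

### 3.1 Complexity

The problem DET-CMDP asks:

> *For a given CMDP and rational threshold $U$, is some transient deterministic policy $\mathbf d$ feasible with $V(\mathbf d)\ge U$?*

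We use two published facts. First, satisfiability of formulas in conjunctive normal form (SAT) is NP-complete [2, 10]. Second, Gaussian elimination decides in polynomial time whether a square rational linear system has a unique solution, and finds that solution if so [5].

**Theorem 1** DET-CMDP *is NP-complete.*

**Proof:** *Hardness.* Take a formula with variables $z_1,\dots,z_n$, whose $k$-th clause is a set of $\ell_k$ literals. Construct the following CMDP in polynomial time.

1. The states are $1,\dots,n$ and the actions are $0$ and $1$. The agent starts in state $1$. Either action moves it from $i$ to $i+1$, or out of the system when $i=n$.
2. Each clause $k$ is a resource with bound $q^k=\ell_k-1$. Let $c^k_{ia}=1$ if setting $z_i=a$ falsifies a literal of clause $k$, and $c^k_{ia}=0$ otherwise.
3. All rewards are $0$, and $U=0$.

Every policy $\mathbf d$ visits each state exactly once, leaves, and meets the reward threshold. Under the assignment $z_i=d_i$,

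$$C^k(\mathbf d)=\text{the number of false literals in clause }k. \tag{3}$$

Thus $C^k(\mathbf d)\le\ell_k-1$ exactly when clause $k$ is true. The feasible deterministic policies are precisely the satisfying assignments.

*Membership in NP.* Guess $\mathbf d$, and discard the states that it cannot reach from the support of $\boldsymbol\alpha$. These contribute nothing to (eq. 2). On the remaining states, solve (eq. 1) by Gaussian elimination. Accept if the solution is unique, is nonnegative, and meets the reward and cost bounds when substituted into (eq. 2).

To see that this test is correct, suppose that $\mathbf d$ is transient. Each remaining state $i$ has $\rho^s_i>0$ for some $s$, and $\rho^s_i(\widetilde{\mathbf P}^t)_{ij}\le\rho_j^{s+t}\to0$. Hence $\widetilde{\mathbf P}^t\to\mathbf 0$, so $\mathbf I-\widetilde{\mathbf P}$ is invertible and the expected visit counts are the unique solution of (eq. 1). Conversely, if (eq. 1) has a nonnegative solution, substituting the equation into itself shows that this solution bounds every partial sum of $\sum_t\boldsymbol\rho^t$. Then $\boldsymbol\rho^t\to\mathbf 0$, so $\mathbf d$ is transient. ■

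The hard instances have two actions, one initial state, and deterministic acyclic transitions. If the clauses have between one and three literals, a case that remains NP-complete [10], every number in the instance is $0$, $1$, or $2$.

### 3.2 Example

With the clauses $z_1\vee z_2$, $\neg z_1\vee z_2$, and $z_1\vee\neg z_2$, each resource has bound $1$. The policies incur the following costs:

| $(d_1,d_2)$ | $z_1\vee z_2$ | $\neg z_1\vee z_2$ | $z_1\vee\neg z_2$ |
|---|---|---|---|
| $(0,0)$ | **2** | 1 | 1 |
| $(0,1)$ | 1 | 0 | **2** |
| $(1,0)$ | 1 | **2** | 0 |
| $(1,1)$ | 0 | 1 | 1 |

Only $(1,1)$ is feasible, and adding the clause $\neg z_1\vee\neg z_2$ excludes it too. An agent that tosses a fair coin in each state would still meet all four bounds, since each expected cost would be $1$. This is where the reduction uses determinism.

### 3.3 Comparison with the Knapsack Reduction

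Written out in full, the Knapsack route consists of the textbook reduction from three-literal satisfiability to Subset Sum [14, Section 7.5], followed by the passage to policies. It has six steps:

1. Tabulate which literals occur in which clauses.
2. Add a column for each variable, to force the choice of exactly one of its literals.
3. Add slack rows for each clause, to turn inequalities into equalities.
4. Read the rows as decimal numbers, and check that adding them produces no carries.
5. Express the target sum as a lower bound on value and an upper bound on weight.
6. Let the agent make the binary choices along a chain of states.

Our reduction keeps only steps 1 and 6, counting false literals instead of true ones. The model makes the other four unnecessary. A deterministic policy already chooses exactly one action in each state, resource bounds are already inequalities, and separate resources never have to be packed into one number.

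If the hardness of Knapsack is taken for granted, both reductions occupy a few lines, and ours merely dispenses with the rewards. The main saving is the removal of steps 2–5, which that citation contains.

## 4 Agents with a Single Resource

The Knapsack route has one advantage: it uses only one resource. Theorem 1 does not call for this, but it too can be achieved without digit arithmetic, by placing the combinatorial conditions in the transitions.

When rewards equal costs and $U$ equals the resource bound, DET-CMDP asks for a policy with an exactly prescribed value. Strong NP-hardness of such questions is known. Foote and Chu [8] treat expected return, and Gerlach et al. [9] treat reachability probabilities by a reduction from Hamiltonian Path. We offer the argument below as a short proof in the present model, and know of no earlier source for it.

### 4.1 Complexity

Independent Set asks whether a simple graph on $n$ vertices has $m$ pairwise nonadjacent vertices, where $1\le m\le n$. Its hardness follows from Karp's reduction to Clique [10]. In complemented form, that reduction creates a vertex for each occurrence of a literal, and joins two occurrences if they share a clause or contradict each other. An independent set with one vertex per clause then exists exactly when the formula is satisfiable.

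**Theorem 2** *With stochastic transitions allowed,* DET-CMDP *remains NP-complete for one resource, two actions, and rewards and costs in $\{0,1\}$, even if all numerators and denominators in the input are at most $|\mathcal S|^2$.*

**Proof:** Membership was shown in Theorem 1. Given an instance of Independent Set, take the vertices as states and let $\boldsymbol\alpha$ be uniform.

- Action $0$ has reward and cost $0$, and the agent leaves.
- Action $1$ has reward and cost $1$. The agent moves to each neighbor with probability $1/n^2$, and otherwise leaves.

At each step the agent stays with probability at most $(n-1)/n^2<1$, so all policies are transient. Set $q^1=U=m/n$. Since reward equals cost, $\mathbf d$ is a solution exactly when $V(\mathbf d)=m/n$.

Let $W=\{i:d_i=1\}$, so that $V(\mathbf d)=\sum_{i\in W}x_i$. Let $g_i$ be the number of neighbors of $i$ in $W$. Summing (eq. 1) over the states in $W$ and multiplying by $n$ gives

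$$nV(\mathbf d)=|W|+\delta,\qquad\text{where }\ \delta=\frac1n\sum_{i\in W}g_ix_i. \tag{4}$$

Every $x_i$ is at least $1/n$, so $\delta=0$ exactly when $W$ is independent. In particular, an independent set of size $m$ yields a solution.

Conversely, suppose that $V(\mathbf d)=m/n$. Then $\delta=m-|W|$ is an integer, and

$$0\le\delta\le\frac{n-1}{n}\,V(\mathbf d)<1.$$

Hence $\delta=0$, and $W$ is an independent set of size $m$. ■

### 4.2 Example

Take the path $1-2-3$ with $m=2$, so the required value is $2/3$. The independent set $W=\{1,3\}$ attains it. For $W=\{1,2\}$, the agent sometimes crosses the edge and pays again. Here (eq. 1) gives $x_1=x_2=3/8$, so the expected cost is $3/4$, which exceeds the bound.

## 5 Summary

We have proved that DET-CMDP is NP-complete by reading deterministic policies as truth assignments and clauses as resource bounds (section 3). The correctness of the reduction rests on a single count, (eq. 3), and the only hardness result it uses is that of SAT. For agents with one resource, a separate reduction with stochastic transitions establishes NP-completeness with polynomially bounded numbers (section 4).
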